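# When Do Short Association Rules Suffice? Learning Baskets Made of Independent Noisy Recipes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-based prediction presumes that the statistics of small itemsets describe whole baskets. We study this premise for baskets that are unions of independent noisy recipes, that is, for noisy-OR networks. Suppose that each recipe is ordered a Poisson number of times, that each of the $n$ items belongs to at most $k$ recipes, and that the inclusion probabilities of each item take at most $\ell$ values. We show that rules with $O(\ell\log k)$ items determine the basket distribution. If the values are known, a sampler within total variation distance $\epsilon$ can be learned in time $(n\ell/\epsilon)^{O(\ell\log k)}$. No anchor, rank or separation condition is needed. For models of size $N$ and $3\le\ell\le N^c$, where $c>0$ is a small constant, the exponent $\ell\log N$ is optimal for statistical query algorithms up to a factor $O(\log\ell)$. If instead each recipe is ordered at most once, as in the classical noisy-OR network, two values per item already force statistical query complexity $2^{N^{\Omega(1)}}$. Both lower bounds hold for predicting a single item. For that task we also give reductions from learning parity with noise, which apply to arbitrary algorithms.

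**Keywords:** association rules, sequential event prediction, noisy-OR networks, mixtures of product distributions, statistical queries

## 1. Introduction

Our goal is to find out how long an association rule must be. Picture a customer of an online grocery store who plans several dishes and buys ingredients for each, leaving out whatever is already at home. The store sees only the union of these purchases. A physician is in the same position when several diseases each produce some of their symptoms.

Rudin et al. (2012) built a learning theory for predicting such events with rules like *lettuce and carrots* $\to$ *tomatoes*. Their modeling assumption is that a small subset of the basket identifies the best recommendation, and they motivate their rules by customers who shop for independent recipes. Their bounds compare the training and test performance of a given collection of rules. They leave open whether short rules contain the information needed for prediction.

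The question is difficult because recipes can overlap in arbitrary ways. A recipe need not have an ingredient of its own, hundreds may be active in one basket, and different collections of recipes can produce the same distribution. The provable algorithms for noisy-OR networks that we know of avoid these cases. They assume small fan-in, a known or specially structured graph, or random-like weights.

We make no assumption on the overlaps. Two other features of the model turn out to be decisive. The first is the number $\ell$ of *levels*, meaning the distinct probabilities with which an item can be included in a recipe (for instance never, sometimes, usually, always). The second is whether a recipe can be ordered repeatedly. The contributions are as follows.

1. When recipes are ordered a Poisson number of times, we learn a sampler for the basket distribution from the confidences of rules with $O(\ell\log k)$ items, where $k$ bounds the number of recipes per item. For constant $\ell$ the running time is quasi-polynomial.
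2. In the same model, this rule length is optimal up to a factor $O(\log\ell)$ when $k\ge\ell$. For models of size $N$ and $3\le\ell\le N^c$, statistical query algorithms need complexity $N^{\Omega(\ell\log N/\log\ell)}$.
3. When each recipe is ordered at most once, there are models with $\ell=2$ in which one item is easy to predict, yet finding a useful predictor has statistical query complexity $2^{N^{\Omega(1)}}$.

In the second and third results, any fast learner of a predictor would also solve the noisy parity problem. The third rests on the Jacobi triple product identity, which lets a noisy-OR network generate a Gaussian on a hidden lattice.

Section 2 derives the algorithm. Section 3 states the guarantees and the lower bounds, and Section 4 proves them. Section 5 discusses earlier work.

## 2. Derivation of the Algorithm

The set of items is $\mathcal X=\{1,\dots,n\}$, with $n\ge2$. The training set consists of $m$ independent baskets $z\subseteq\mathcal X$ with distribution $\mathcal D$. We identify sets with binary vectors. For a signed measure, $\|\cdot\|_1$ is the sum of the absolute values of its masses. Running times count arithmetic operations and draws from standard one-dimensional distributions.

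### 2.1 Modeling Assumption

There are $M$ recipes. Recipe $j$ has *inclusion probabilities* $q_{j1},\dots,q_{jn}\in[0,1]$. A *serving* of it is a random set containing each item $i$ independently with probability $q_{ji}$. The customer orders $N_j$ servings of recipe $j$, and the basket is the union of all servings. All counts and servings are independent.

- In the *Poisson model*, $N_j$ is Poisson with an arbitrary mean $\lambda_j$.
- In the *Bernoulli model*, $N_j\in\{0,1\}$ has an arbitrary mean. This is the classical noisy-OR network.

The *levels* of item $i$ are the distinct values among $q_{1i},\dots,q_{Mi}$, including zero if it occurs. A model has *$\ell$ levels* if every item has at most $\ell$ of them. It has *fan-in $k$* if every item has $q_{ji}>0$ for at most $k$ recipes. We take $k,\ell\ge2$ and set

$$d:=\lfloor\ell\ln k\rfloor+1,\qquad\text{so that}\qquad k(1-1/\ell)^d<1.$$

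The rest of this section concerns the Poisson model.

### 2.2 What a Negation Rule Measures

For an itemset $a$ and an item $b\notin a$, let $\mathrm{Conf}(\neg a\to b)$ be the fraction of baskets containing $b$ among the training baskets disjoint from $a$. These are rules with negated items, as in Section 2.3 of Rudin et al. (2012). In the Poisson model,

$$F(a):=-\ln P(z\cap a=\varnothing)=\sum_j\lambda_j\Big(1-\prod_{i\in a}(1-q_{ji})\Big).\tag{1}$$

For a signed measure $g$ on sets, let $g[a]$ be the mass of the sets disjoint from $a$. Define a measure on subsets of $\mathcal X\setminus\{b\}$ by

$$\nu_b:=\sum_j\lambda_jq_{jb}\bigotimes_{i\ne b}\mathrm{Ber}(q_{ji}).$$

Thus $\nu_b(R)$ is the expected number of servings equal to $R\cup\{b\}$. By (1),

$$\nu_b[a]=F(a\cup\{b\})-F(a)=-\ln\big(1-P(b\in z\mid z\cap a=\varnothing)\big).\tag{2}$$

So the rules $\neg a\to b$ measure the servings that contain $b$, with all other servings removed. These servings follow a mixture of at most $k$ product distributions.

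### 2.3 Reconstructing a Mixture

A *$(k,\ell)$-combination* is a signed measure

$$g=\sum_{j=1}^kc_j\bigotimes_{i=1}^n\mathrm{Ber}(q_{ji}),\qquad c_j\in\mathbb R,$$

with at most $\ell$ levels in each coordinate. All bounds below remain valid if there are fewer than $n$ coordinates.

A *word* is a sequence $w=((i_1,\theta_1),\dots,(i_r,\theta_r))$ with $n\ge i_1>\dots>i_r\ge1$ and $\theta_s\in[0,1]$. Put $|w|=r$ and $n_w=i_r-1$, with $n_w=n$ for the empty word. Define

$$g_w:=\sum_jc_j\prod_{s=1}^r(q_{ji_s}-\theta_s)\bigotimes_{i\le n_w}\mathrm{Ber}(q_{ji}).$$

This is again a $(k,\ell)$-combination. Each letter $(i,\theta)$ removes the components whose level at $i$ is $\theta$. Since $q-\theta=(1-\theta)-(1-q)$, for $a\subseteq\{1,\dots,n_w\}$ we have

$$g_w[a]=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{|I|}\prod_{s\notin I}(1-\theta_s)\;g\big[a\cup\{i_s:s\in I\}\big].\tag{3}$$

A *plan* chooses a value $\theta(w,i)$ for every word $w$ with $|w|<d$ and every $i\le n_w$. Its *tree* has the empty word as root. The children of such a word $w$ are obtained by appending $(i,\theta(w,i))$, for each $i\le n_w$. There are at most $n^r$ words of length $r$ in the tree.

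Let $\Delta$ be the signed measure on $\{0,1\}$ with mass $1$ at $1$ and $-1$ at $0$. For a word $w$ in the tree with $|w|<d$, define a product measure $\Pi_w$ on $\{0,1\}^n$. Its factor is $\Delta$ at the coordinates $i_1,\dots,i_r$. At any other coordinate $i$ its factor is $\mathrm{Ber}(\theta(w',i))$, where $w'$ consists of the letters of $w$ with index greater than $i$. Then $\|\Pi_w\|_1=2^{|w|}$.

Algorithm 1 looks for a plan under which $g_w$ nearly vanishes at depth $d$. It never tries to identify the components.

**Algorithm 1:** *Subroutine FitMixture.*

**Input:** Estimates $\hat g[a]$ for all $|a|<2d$, and a finite set $\Theta_i$ of candidate levels for each coordinate

**Output:** A nonnegative measure $\mu$, given by its total mass and a sampler

1. For every word of length at most $d$ with $\theta_s\in\Theta_{i_s}$, compute $\hat g_w[a]$ by (3) for all $a\subseteq\{1,\dots,n_w\}$ with $|a|<d$.
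2. If $|w|=d$, let $\mathrm{cost}(w)=\max_a|\hat g_w[a]|$. For shorter words let
$$\mathrm{cost}(w)=\max_{i\le n_w}\ \min_{\theta\in\Theta_i}\ \mathrm{cost}\big(w,(i,\theta)\big),$$
where an empty maximum is zero. The minimizers define a plan.
3. Let $\tilde g=\sum_w\hat g_w[\varnothing]\,\Pi_w$, summed over the words of length less than $d$ in its tree.
4. Give $\mu$ total mass $\max(\tilde g[\varnothing],0)$. To sample, choose $x_1,x_2,\dots$ in turn. Choose $x_i$ with probability proportional to the positive part of the marginal of $\tilde g$ at $(x_1,\dots,x_i)$, or uniformly if both positive parts vanish.

The marginals in Step 4 are easy to compute because each $\Pi_w$ is a product.

### 2.4 The Short Rule Algorithm

**Algorithm 2:** Short Rule Algorithm.

**Input:** Training baskets, $k$, $\ell$, $\epsilon$, and candidate sets $\Theta_i$

**Output:** A sampler for a distribution $\hat{\mathcal D}$ on baskets

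1. Let $\rho=\epsilon/(6n)$. Let $J$ consist of the items absent from at least a fraction $2\rho$ of the baskets.
2. For each $b\in J$, apply *FitMixture* on the coordinates $J\setminus\{b\}$ to the estimates $\hat g[a]=-\ln(1-\mathrm{Conf}(\neg a\to b))$. Call the result $\mu_b$.
3. To sample a basket, draw for each $b\in J$ a Poisson number of sets $R$ from $\mu_b$, with mean equal to its total mass. Keep $R\cup\{b\}$ if $b$ is its smallest item. Return the union of the kept sets and $\mathcal X\setminus J$.

## 3. Generalization

### 3.1 Guarantees for the Poisson Model

**Theorem 1** *(Short Rules Suffice)* *Let $\mathcal D$ be a Poisson model with fan-in $k$ and $\ell$ levels, and let $\epsilon,\delta\in(0,1)$. From $m=(n/\epsilon)^{O(d)}\ln(2/\delta)$ baskets, and using only rules with at most $2d$ items, Algorithm 2 achieves $d_{TV}(\hat{\mathcal D},\mathcal D)\le\epsilon$ with probability at least $1-\delta$, in each of the following cases.*

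1. *The levels of each item are known and are used as $\Theta_i$. The running time is $(n\ell/\epsilon)^{O(d)}\ln(2/\delta)$.*
2. *The levels are unknown and $\Theta_i$ is a suitable grid. The running time is $(n/\epsilon)^{O(d^2)}\ln(2/\delta)$.*

*The expected time to draw a basket from $\hat{\mathcal D}$ obeys the same bounds.*

Neither $M$, nor the rates $\lambda_j$, nor the gaps between levels appear in the theorem.

For sequential event prediction, suppose that a basket is put in order by a known mechanism, such as a uniformly random permutation. Let $\mathrm{TrueErr}(f)$ be the expected fraction of steps at which a predictor $f$ fails to name the next item, counting zero for an empty basket.

**Corollary 2** *(Sequential Event Prediction)* *Under the assumptions of Theorem 1, let $\hat f$ be an optimal predictor for $\hat{\mathcal D}$. With probability at least $1-\delta$,*
$$\mathrm{TrueErr}(\hat f)\le\min_f\mathrm{TrueErr}(f)+2\epsilon,$$
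*where the minimum is over all predictors, including rule lists with left-hand sides of any length.*

**Corollary 3** *(Mixtures)* *For a mixture of $k$ product distributions on $\{0,1\}^n$ with at most $\ell$ known levels per coordinate, a sampler within total variation distance $\epsilon$ can be learned with probability $1-\delta$ in time $(n\ell)^{O(\ell\log k)}\epsilon^{-2}\ln(2/\delta)$.*

**Note 1** *(on what is learned):* The output is a sampler and not a list of recipes, which in general are not identifiable. Corollary 2 says that short rules contain the information needed for prediction. It does not give an efficient way to evaluate $\hat f$.

**Note 2** *(on dependent recipes):* Suppose that the counts $N_j$ have an arbitrary joint law, but always sum to at most $L$. Then $\mathcal D$ is a mixture of at most $(M+1)^L$ products with at most $(L+1)^\ell$ levels. For a constant number of known levels and polylogarithmic $L$, Corollary 3 learns it in quasi-polynomial time.

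### 3.2 Lower Bounds for the Poisson Model

**Theorem 4** *(Rule Length)* *For $k\ge\ell\ge2$ there are two Poisson models with fan-in $k$ and $\ell$ levels, at total variation distance at least $1/3$, that have the same marginal on every set of fewer than $(\ell-1)\lfloor\log_\ell k\rfloor$ items.*

One might hope that other statistics do better than rules. A *statistical query* of tolerance $\tau$ returns the expectation of any chosen function $\phi:2^{\mathcal X}\to[-1,1]$ to within $\tau$ (Kearns, 1998). The proof of Theorem 1 shows that Algorithm 2 can be run with $n^{O(d)}$ queries of tolerance $(n/\epsilon)^{-O(d)}$.

We also use *learning parity with noise* (LPN). An example with secret $s\in\mathbb F_2^t$ is a pair $(x,b)$, where $x$ is uniform and $b$ equals $\langle s,x\rangle$ flipped with probability $\eta=1/100$. To solve LPN in dimension $t$ is to distinguish such examples from uniform pairs with constant advantage. The best known running time is $2^{O(t/\log t)}$ (Blum et al., 2003).

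A model has *size $N$* if it has at most $N$ items and at most $N$ recipes. Consider a family of such models with a common target item. A *target predictor* sees the rest of the basket and guesses whether the target is present. We call the family *$T$-hard* if the following hold.

- **(a)** Every member has a target predictor of accuracy at least $0.8$ that runs in time $\mathrm{poly}(N)$.
- **(b)** No algorithm making $T$ queries of tolerance $1/T$ finds a target predictor of accuracy at least $0.6$ with probability $2/3$ for every member. The same holds for finding a distribution within total variation distance $0.1$.
- **(c)** Any algorithm that finds such a predictor from baskets in time $T'\le T$, including the time to evaluate it, yields an algorithm for LPN in dimension $N^{\Omega(1)}$ with running time $T'\,\mathrm{poly}(N)$.

**Theorem 5** *(The Exponent Is Nearly Optimal)* *There is a constant $c>0$ such that, for all large $N$ and $3\le\ell\le N^c$, some family of Poisson models of size $N$ with $\ell$ known levels is $T$-hard for*
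$$T=N^{c\,\ell\log N/\log\ell}.$$

### 3.3 A Lower Bound for the Bernoulli Model

**Theorem 6** *(Classical Noisy-OR Networks)* *There is a constant $c>0$ such that, for all large $N$, some family of Bernoulli models of size $N$ with two known levels per item is $2^{N^c}$-hard. The target has levels $\{0,1\}$, and all other items have levels $\{0,q\}$ for one common $q$.*

In particular, for some $c'>0$, the probabilities of all itemsets of up to $N^{c'}$ items, known to within $2^{-N^c}$, do not suffice to predict the target.

**Note 3** *(on the parameters):* In this construction $q$ is inverse-polynomial in $N$, and the recipe probabilities lie on both sides of $1/2$. The theorem does not cover networks in which every recipe is rare.

### 3.4 Summary of Bounds

For models of size $N$, the statistical query complexity of learning to distance $0.1$ is as follows.

| Model | Levels | Complexity |
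|---|---|---|
| Poisson | constant $\ell\ge3$ | $N^{\Theta(\log N)}$ |
| Poisson | $3\le\ell\le N^c$ | between $N^{\Omega(\ell\log N/\log\ell)}$ and $N^{O(\ell\log N)}$ |
| Bernoulli | $\ell=2$ | at least $2^{N^{\Omega(1)}}$ |

## 4. Proofs

We first analyze the subroutine and prove the upper bounds. We then give a general way to turn integer vectors into baskets and apply it to two constructions.

### 4.1 Upper Bounds

**Lemma 7** *(Expansion)* *For every $(k,\ell)$-combination $g$ and every plan, with sums over the words of its tree,*
$$\Big\|g-\sum_{|w|<d}g_w[\varnothing]\,\Pi_w\Big\|_1\le2^d\sum_{|w|=d}\|g_w\|_1.$$

**Proof** We have $\mathrm{Ber}(q)-\mathrm{Ber}(\theta)=(q-\theta)\Delta$. Replacing one factor at a time gives

$$\bigotimes_i\mathrm{Ber}(q_i)=\bigotimes_i\mathrm{Ber}(\theta_i)+\sum_i(q_i-\theta_i)\Big(\bigotimes_{h<i}\mathrm{Ber}(q_h)\Big)\otimes\Delta\otimes\bigotimes_{h>i}\mathrm{Ber}(\theta_h).$$

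Apply this to each component of $g_w$, with $\theta_i=\theta(w,i)$:

$$g_w=g_w[\varnothing]\bigotimes_{i\le n_w}\mathrm{Ber}(\theta_i)+\sum_{i\le n_w}g_{w,(i,\theta_i)}\otimes\Delta\otimes\bigotimes_{i<h\le n_w}\mathrm{Ber}(\theta_h).$$

Start from the root and substitute repeatedly down to depth $d$. A word of length less than $d$ contributes $g_w[\varnothing]\Pi_w$. A word of length $d$ contributes $g_w$ tensored with $d$ copies of $\Delta$ and some probability measures, which has norm $2^d\|g_w\|_1$. ■

**Lemma 8** *(Stability)* *Every $(k,\ell)$-combination $g$ has a plan, using only its levels, under which $g_w=0$ at depth $d$. Consequently,*
$$\|g\|_1\le(4n)^d\max_{|a|<d}|g[a]|.$$

**Proof** Let $\theta(w,i)$ be a most frequent level at coordinate $i$ among the components with nonzero coefficient in $g_w$. If there are none, take any level. Each letter removes at least a fraction $1/\ell$ of the remaining components. At depth $d$, at most $k(1-1/\ell)^d<1$ remain.

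Lemma 7 now gives $g=\sum_{|w|<d}g_w[\varnothing]\Pi_w$. There are at most $n^r$ words of length $r$. For each, $\|\Pi_w\|_1=2^r$, and $|g_w[\varnothing]|\le2^r\max_{|a|<d}|g[a]|$ by (3). Finally, $\sum_{r<d}(4n)^r\le(4n)^d$. ■

Lemma 8 plays two roles in the next proof. It provides a good plan, and it certifies whichever plan the algorithm finds.

**Lemma 9** *(Guarantee for FitMixture)* *Let $g$ be a nonnegative $(k,\ell)$-combination whose levels lie in the sets $\Theta_i$. Suppose that $|\hat g[a]-g[a]|\le\tau$ for all $|a|<2d$. Then Algorithm 1 runs in time $(2n\max_i|\Theta_i|)^{O(d)}$, and*
$$\|\mu-g\|_1\le9n(4n)^{2d}\tau.$$

**Proof** The running time follows by counting words and itemsets. By (3), each estimate $\hat g_w[a]$ has error at most $2^{|w|}\tau$.

Step 2 finds a plan minimizing the largest cost at depth $d$. Under the plan of Lemma 8 this cost is at most $2^d\tau$. Hence every word of length $d$ in the chosen tree has $|g_w[a]|\le2^{d+1}\tau$ for all $|a|<d$. Lemma 8, applied to $g_w$, gives $\|g_w\|_1\le(4n)^d2^{d+1}\tau$. By Lemma 7,

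$$\|\tilde g-g\|_1\le\sum_{r<d}(4n)^r\tau+(2n)^d(4n)^d2^{d+1}\tau\le3(4n)^{2d}\tau=:\gamma.$$

It remains to analyze Step 4. Let $g_i$ and $\mu_i$ be the marginals on the first $i$ coordinates, and let $u_i$ be the positive part of the corresponding marginal of $\tilde g$. Since $g\ge0$, we have $\|u_i-g_i\|_1\le\gamma$. The marginal $\bar u_i$ of $u_i$ on the first $i-1$ coordinates is therefore within $\gamma$ of $g_{i-1}$.

The $i$th sampling step is a Markov kernel that maps $\bar u_i$ to $u_i$ and $\mu_{i-1}$ to $\mu_i$. Thus

$$\|\mu_i-g_i\|_1\le\|\mu_{i-1}-\bar u_i\|_1+\gamma\le\|\mu_{i-1}-g_{i-1}\|_1+2\gamma.$$

The total masses differ by at most $\gamma$, so $\|\mu-g\|_1\le(2n+1)\gamma\le3n\gamma$. ■

**Proof** *(Of Theorem 1)* Set

$$\tau=\frac{\epsilon}{50n^2(4n)^{2d}},\qquad\xi=\frac{\rho^{2d}\tau}{4}.$$

Take $m=\lceil\xi^{-2}\ln(2(n+1)^{2d}/\delta)\rceil$. By Hoeffding's inequality, with probability at least $1-\delta$, all probabilities $P(z\cap a=\varnothing)$ with $|a|\le2d$ are estimated to within $\xi$. Assume this event.

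Each item outside $J$ is absent with probability at most $3\rho$. Declaring all of them present changes the distribution by at most $3n\rho=\epsilon/2$. The restriction of $\mathcal D$ to $J$ is again a Poisson model, and from now on we work with it.

Each item of $J$ is absent with probability at least $\rho$. The function $F$ in (1) is subadditive, so $P(z\cap a=\varnothing)\ge\rho^{|a|}$ for $a\subseteq J$. The estimated probabilities thus have relative error at most $\tau/4$, and their logarithms have error at most $\tau/2$. By (2), the inputs to *FitMixture* are within $\tau$ of $\nu_b[a]$.

If the levels are known, Lemma 9 applies directly. Otherwise, let $\Theta_i$ be a grid in $[0,1]$ with spacing at most $\tau/(2n\ln(1/\rho))$ and $(n/\epsilon)^{O(d)}$ points. Round the levels in the product factors of $\nu_b$ to this grid, keeping the coefficients. The result is a $(k,\ell)$-combination. It is within $\tau$ of $\nu_b$ in $\|\cdot\|_1$, because the total mass is $F(\{b\})\le\ln(1/\rho)$. Apply Lemma 9 to it with accuracy $2\tau$. In both cases,

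$$\|\mu_b-\nu_b\|_1\le19n(4n)^{2d}\tau\le\frac{\epsilon}{2n}.$$

In the true model, the numbers of servings equal to the various nonempty sets $R\subseteq J$ are independent Poisson variables. The mean for $R$ is $\nu_b(R\setminus\{b\})$, where $b=\min R$. Step 3 has the same description with $\mu_b$ in place of $\nu_b$.

Two Poisson variables can be coupled to differ with probability at most the difference of their means. The two unions can therefore be coupled to differ with probability at most $\sum_b\|\mu_b-\nu_b\|_1\le\epsilon/2$.

The time bounds follow from Lemma 9 and from the bound $n\ln(1/\rho)+1$ on the expected number of sets drawn. ■

**Proof** *(Of Corollaries 2 and 3)* Ordering the baskets does not increase total variation distance. So the errors of any predictor under $\mathcal D$ and $\hat{\mathcal D}$ differ by at most $\epsilon$, which gives Corollary 2. For Corollary 3, estimate each $g[a]$ by its empirical frequency and apply Lemma 9 with $\tau=\epsilon/(9n(4n)^{2d})$. The output has mass $\hat g[\varnothing]=1$. ■

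### 4.2 Rule Length

In the Poisson constructions, $K=\ell-1$ and $B$ is the law of $r$ independent $\mathrm{Bin}(K,1/2)$ variables. For an integer vector $v$, we write $|v|$ for the sum of its entries.

**Proof** *(Of Theorem 4)* Let $r=\lfloor\log_\ell k\rfloor$, and take $r$ groups of $G$ items. For $\sigma\in\{0,1\}$, model $\sigma$ has one recipe for each $v\in\{0,\dots,K\}^r$ with $|v|\equiv\sigma\pmod2$. Its rate is $2B(v)$, and it includes the items of group $c$ with probability $1/3+v_c/(6K)$. Each model has at most $k$ recipes and total rate $1$.

If $a$ has $a_c$ items in group $c$, the two values of $F(a)$ differ, up to sign, by

$$2\prod_{c=1}^r\ \sum_{v=0}^K(-1)^v2^{-K}\binom Kv\Big(\frac23-\frac v{6K}\Big)^{a_c}.$$

The inner sum is a $K$th finite difference of a polynomial of degree $a_c$, so it vanishes when $a_c<K$. If $|a|<Kr$, this happens for some $c$. By inclusion-exclusion, the marginals on fewer than $Kr$ items agree.

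Consider the event that, for some $v$ with $|v|$ even, the fraction of each group $c$ in the basket is within $1/(20K)$ of $1/3+v_c/(6K)$. In model $0$, exactly one serving is ordered with probability $1/e$, so the event has probability at least $1/e-o(1)$ as $G\to\infty$. In model $1$ it has probability $o(1)$: no serving gives an empty basket, one serving gives an odd $v$, and two or more give inclusion probabilities of at least $5/9>1/2+1/20$. ■

### 4.3 From Counters to Baskets

A *counter system* is a list of vectors $v_j\in\mathbb Z_{\ge0}^D$ with independent counts $N_j$, all Poisson or all Bernoulli. It generates $y=\sum_jN_jv_j$. The next lemma lets us work with $y$ in place of the basket. Asymptotic notation refers to $t\to\infty$.

**Lemma 10** *(Counters Suffice)* *Suppose that each $s\in\mathbb F_2^t$ has a counter system with law $P_s$. Suppose that there are a coordinate vector $e$ and a polynomial-time randomized map* Sim *from $\mathbb F_2^t\times\mathbb F_2$ to $\mathbb Z_{\ge0}^D$, both independent of $s$, such that:*

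1. *$D$, the number of vectors, and with probability $1-o(1)$ all entries of $y$, are bounded by a fixed polynomial in $t$.*
2. *On an LPN example with secret $s$, the output of* Sim *is within total variation distance $\gamma$ of $P_s$.*
3. *On a uniform example, the output is within $o(1)$ of its translate by $e$.*
4. *There is an affine map $\chi_s:\mathbb Z^D\to\mathbb F_2$ with $\chi_s(y+e)=\chi_s(y)+1$ and $P_s(\chi_s=1)\le0.05$.*

*Then, for large $t$, there is a family of recipe models of size $\mathrm{poly}(t)$, with the same type of counts, that is $T$-hard whenever $100\le T\le\min(\gamma^{-1/2},2^{t/4})$. The target has levels $\{0,1\}$. The other levels are $1-\theta^v$ for a known $\theta$, where $v$ is $0$, $1$ or an entry of some $v_j$.*

**Proof** Choose a polynomially bounded integer $Y\ge\max(D,t)$ such that all entries of $y$ are at most $Y/2$ with probability $1-o(1)$. Let $\theta=\exp(-1/Y)$. Give each coordinate $c$ a group of $Y^3$ items, and let recipe $j$ include each of them with probability $1-\theta^{v_{jc}}$.

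Add one more recipe, built in the same way from the vector $e$, that also contains the target with probability one. Its count $N_*$ is Poisson with mean $\ln2$ or Bernoulli with mean $1/2$. The target is then present with probability $1/2$. Call this model $\mathcal D_s$.

Given $y'=y+N_*e$, the items of group $c$ are independently absent with probability $\theta^{y'_c}$. This passage from $y$ to the basket does not depend on $s$. We compose it with Sim, and write $\mathcal D_{\rm null}$ for the basket distribution obtained from a uniform example. By Condition 3, every target predictor has accuracy at most $1/2+o(1)$ under $\mathcal D_{\rm null}$.

*(a)* The numbers $\theta^0,\dots,\theta^Y$ are at least $1/(3Y)$ apart. By Hoeffding's inequality, rounding the absent fraction in each group recovers $y'$ with probability $1-o(1)$. Predict that the target is present when $\chi_s(y')=1$. After correct recovery, an error requires either that $\chi_s(y)=1$ or that $N_*$ is even and positive. The latter has probability at most $1/8$. The error is at most $0.05+1/8+o(1)<0.2$.

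*(b)* For a query $\phi$, let $\psi(x,b)$ be its expectation on the basket simulated from $(x,b)$. The expectations of $\psi$ under LPN and under uniform examples differ by

$$(1-2\eta)\,\mathbb E_{\rm uniform}\big[\psi(x,b)(-1)^{\langle s,x\rangle+b}\big].$$

By Parseval's identity, this exceeds $1/(2T)$ in absolute value for at most $4T^2$ secrets. For all other secrets, the expectation of $\phi$ under $\mathcal D_{\rm null}$ is a valid answer for $\mathcal D_s$, because $2\gamma\le1/(2T)$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's randomness and run it on the answers for $\mathcal D_{\rm null}$. Regard the accuracy of its output as one more query. For all but $4T^2(T+1)=o(2^t)$ secrets, this is also its run on $\mathcal D_s$, and the output has accuracy at most $1/2+1/T+o(1)<0.6$. Averaging over the randomness proves the first claim.

If a distribution is within $0.1$ of $\mathcal D_s$, its optimal target predictor has accuracy at least $0.8-0.2$ under $\mathcal D_s$. This proves the second claim.

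*(c)* Run the learner on at most $T'$ simulated baskets and test its predictor on $t$ more. Accept if the measured accuracy exceeds $0.55$. On LPN examples the total simulation error is at most $(T+t)\gamma$. Since the test is applied to a fixed predictor, we may instead charge $T\gamma\le0.01$ to training and $\gamma$ to the true accuracy. The acceptance probability is therefore at least $0.65-o(1)$. On uniform examples it is $o(1)$. ■

### 4.4 The Poisson Construction

The following lemma says that a sum of many binomial vectors with biased parities retains only the overall parity.

**Lemma 11** *(Only the Total Parity Survives)* *Let $K\ge2$ and $U\ge\ell^r$. Add $U$ independent vectors, the $h$th having law $B(v)(1+\beta_h(-1)^{|v|})$ with $|\beta_h|\le1$. The law of the sum is within $U^{3/2-(K-1)r/2}$, in $\|\cdot\|_1$, of*
$$B_U(v)\Big(1+(-1)^{|v|}\prod_h\beta_h\Big),$$
*where $B_U$ is the law of $r$ independent $\mathrm{Bin}(UK,1/2)$ variables.*

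**Proof** Put $A_\pm(\xi)=\prod_c\big((1\pm e^{\mathrm i\xi_c})/2\big)^K$. The two characteristic functions are $\prod_h(A_++\beta_hA_-)$ and $A_+^U+A_-^U\prod_h\beta_h$.

Let $p$ be the average of $\cos^2(\xi_c/2)$ over $c$. By the inequality of arithmetic and geometric means, $|A_+|\le p^{Kr/2}$ and $|A_-|\le(1-p)^{Kr/2}$. The characteristic functions therefore differ by at most

$$\sum_{j=1}^{U-1}\binom Uj\big(p^{U-j}(1-p)^j\big)^{Kr/2}\le U^{1-Kr/2}.$$

Here we used that $p^{U-j}(1-p)^j\le\binom Uj^{-1}\le1/U$ and that binomial probabilities sum to one.

Both laws are supported on at most $(UK+1)^r\le(U\ell)^r\le U^{r+1}$ common points. Parseval's identity and the Cauchy-Schwarz inequality bound their distance by $U^{(r+1)/2}U^{1-Kr/2}$. ■

**Proof** *(Of Theorem 5)* Let $3\le\ell\le\sqrt t$ and $r=\lfloor\log_\ell t\rfloor$. Define $\beta\in(0,1)$ by $\beta^{t^2/2}=1-2\eta$. There are $D=t+r$ coordinates. For every $i\le t$ and $v\in\{0,\dots,K\}^r$, take the vector $(e_i,v)$ with a Poisson count of mean

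$$t\,B(v)\big(1+\beta(-1)^{s_i+|v|}\big).$$

There are at most $t^2$ vectors. Write their sum as $y=(u,V)$. The entries of $u$ are independent Poisson variables with mean $t$. So $U=|u|$ lies in $[t^2/2,2t^2]$, except with probability $\exp(-\Omega(t^2))$. This gives Condition 1.

Given $u$, the vector $V$ is a sum as in Lemma 11, with $\prod_h\beta_h=\beta^U(-1)^{\langle s,u\rangle}$. Let $e$ be the first coordinate vector of $V$, and let $\chi_s(y)=\langle s,u\rangle+|V|\bmod2$. Given $u$, we have $\chi_s=1$ with probability $(1-\beta^U)/2$. For $U\le2t^2$ this is at most $4\eta$, which gives Condition 4.

On input $(x,b)$, Sim proceeds as follows.

1. Draw each $u_i$ from the Poisson law with mean $t$, conditioned on $u_i\equiv x_i\pmod2$. If $U\notin[t^2/2,2t^2]$, return zero.
2. Flip $b$ with probability $\frac12\big(1-\beta^U/(1-2\eta)\big)$, obtaining $b'$.
3. Draw $V$ from $B_U$ conditioned on $|V|\equiv b'\pmod2$, and return $(u,V)$.

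A Poisson variable with mean $t$ is even with probability $(1+\exp(-2t))/2$. So the vector $u$ drawn in Step 1 is within $t\exp(-2t)$ of its true law. On an LPN example, the conditional law of $V$ is

$$B_U(V)\big(1+\beta^U(-1)^{\langle s,u\rangle+|V|}\big),$$

which is the approximating law in Lemma 11. Now $(K-1)r\ge\ell\log t/(6\log\ell)$, and this tends to infinity. Since $U\ge t$ and $\ell\le\sqrt t$, Condition 2 holds for large $t$ with

$$\gamma=t^{-\ell\log t/(25\log\ell)}.$$

On a uniform example, $V$ has law $B_U$ given $u$. Translating it by $e$ changes this law by the largest $\mathrm{Bin}(UK,1/2)$ probability, which is $O(1/t)$. This gives Condition 3.

All vector entries lie in $\{0,\dots,\ell-1\}$, so there are $\ell$ levels. Also $\gamma^{-1/2}\le2^{t/4}$ for large $t$. Apply Lemma 10 with $t=\lfloor N^{c_0}\rfloor$, for a small enough constant $c_0$. ■

### 4.5 The Bernoulli Construction

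In this subsection, *negligible* means $\exp(-\Omega(t^2))$, and $\|\xi\|$ is the distance from a real number $\xi$ to the nearest integer. Let $G_\alpha$ be the law on $\mathbb Z$ with $G_\alpha(g)\propto\exp(-g^2/(2\alpha))$. By Poisson summation, for $\alpha\ge1$,

$$\mathbb E_{g\sim G_\alpha}\,e^{2\pi\mathrm i\xi g}=\frac{\sum_{j\in\mathbb Z}e^{-2\pi^2\alpha(\xi+j)^2}}{\sum_{j\in\mathbb Z}e^{-2\pi^2\alpha j^2}}=e^{-2\pi^2\alpha\|\xi\|^2}+O(e^{-\alpha}).\tag{4}$$

In particular, for $\alpha\ge t^2$, each parity class has mass $1/2$ up to negligible error.

**Lemma 12** *(Gaussians from Coin Flips)* *Let $H=t^4$ and $g\sim G_{t^2}$. The law of $g+H$ is within negligible distance of a sum of $2H$ independent Bernoulli variables.*

**Proof** The Jacobi triple product identity states that, for $0<\kappa<1$ and $x\ne0$,

$$\sum_{g\in\mathbb Z}\kappa^{g^2}x^g=\prod_{i\ge1}(1-\kappa^{2i})(1+\kappa^{2i-1}x)(1+\kappa^{2i-1}x^{-1}).$$

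Take $\kappa=\exp(-1/(2t^2))$ and divide by the value at $x=1$. This shows that $g$ has the law of $\sum_i(X_i-X_i')$, where $X_i,X'_i$ are independent Bernoulli variables with mean $\kappa^{2i-1}/(1+\kappa^{2i-1})$. The terms with $i>H$ all vanish, except with probability $O(t^2\exp(-t^2))$. When they vanish, $g+H=\sum_{i\le H}\big(X_i+(1-X'_i)\big)$. ■

We now choose $0/1$ vectors that respect a secret parity but whose second moments do not reveal it. Let $h=t+1$ and $D=2h$. Color the $D$ coordinates by

$$s'=(s,\ \mathbf 1+s,\ 1,\ 1)\in\mathbb F_2^D,$$

and add a dummy coordinate of color $0$. There are then $h$ coordinates of color $0$ and $h+1$ of color $1$. Let the multiset $\mathcal R$ contain each triple with colors $(0,1,1)$ exactly $h-2$ times, and each triple with colors $(0,0,0)$ exactly $h$ times.

Every pair of coordinates lies in exactly $\omega=h(h-2)$ triples. Indeed, a pair containing a coordinate of color $1$ has $h$ completions of the first kind, and a pair of color $0$ has $h-2$ completions of the second. It follows that every coordinate lies in $h\omega$ triples. Write $\mathbf 1_R\in\{0,1\}^D$ for the indicator of $R$ with the dummy omitted. Then $\langle s',\mathbf 1_R\rangle$ is even, and

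$$\sum_{R\in\mathcal R}\mathbf 1_R=h\omega\mathbf 1,\qquad\sum_{R\in\mathcal R}\mathbf 1_R\mathbf 1_R^{\top}=\omega\big((h-1)I+\mathbf 1\mathbf 1^\top\big).\tag{5}$$

Let $\alpha=t^2\omega(h-1)$. Let $Q$ be the law of $(g_1,\dots,g_D)+g_0\mathbf 1$, where $g_0\sim G_{t^2\omega}$ and $g_1,\dots,g_D\sim G_\alpha$ are independent. This law does not depend on $s$.

**Lemma 13** *(A Gaussian on a Hidden Lattice)* *Let $g_R\sim G_{t^2}$ be independent for $R\in\mathcal R$. The law of $\sum_Rg_R\mathbf 1_R$ is within negligible $\|\cdot\|_1$ distance of $Q(y)\big(1+(-1)^{\langle s',y\rangle}\big)$.*

**Proof** We compare Fourier transforms on $\mathbb R^D/\mathbb Z^D$. By (4), up to negligible error, the transform of the sum is

$$\varphi(\xi)=\exp\Big(-2\pi^2t^2\sum_R\|\langle\xi,\mathbf 1_R\rangle\|^2\Big).$$

Let $E=[-1/6,1/6]^D$. The sets $E$ and $E+s'/2$ are disjoint on the torus. For $\zeta\in E$, put

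$$\Phi(\zeta)=\exp\Big(-2\pi^2\Big(\alpha\sum_c\zeta_c^2+t^2\omega\big(\textstyle\sum_c\zeta_c\big)^2\Big)\Big).$$

If $\xi=\zeta$ or $\xi=\zeta+s'/2$ with $\zeta\in E$, then $\|\langle\xi,\mathbf 1_R\rangle\|=|\langle\zeta,\mathbf 1_R\rangle|$ for all $R$. By (5), $\varphi(\xi)=\Phi(\zeta)$.

We claim that $\varphi$ is negligible elsewhere. Suppose that $\|\langle\xi,\mathbf 1_R\rangle\|<1/24$ for all $R$, and give the dummy the value $0$.

- Two coordinates $c,c'$ of equal color lie in two triples that are otherwise identical. So $\|\xi_c-\xi_{c'}\|<2/24$.
- Comparing with the dummy, every coordinate of color $0$ is within $2/24$ of $0$.
- For $c,c'$ of color $1$, their triple with the dummy gives $\|\xi_c+\xi_{c'}\|<1/24$, and so $\|2\xi_c\|<3/24$. Hence the coordinates of color $1$ are all within $1/6$ of $0$, or all within $1/6$ of $1/2$.

Thus $\xi\in E\cup(E+s'/2)$, which proves the claim.

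By (4), the transform $\hat Q$ of $Q$ is negligible outside $E$. On $E$ it equals $\Phi$ up to negligible error. This is immediate if $|\sum_c\zeta_c|\le1/2$. Otherwise $\alpha\sum_c\zeta_c^2\ge\alpha/(4D)\ge t^2$, and both are negligible.

It follows that $\varphi(\xi)-\hat Q(\xi)-\hat Q(\xi+s'/2)$ is uniformly negligible. By Fourier inversion, the two measures in the statement differ negligibly at every point. Both have negligible mass outside a box with $t^{O(t)}$ points, and $t^{O(t)}\exp(-\Omega(t^2))$ is negligible. ■

**Proof** *(Of Theorem 6)* For every $R\in\mathcal R$, take $2H$ copies of $\mathbf 1_R$ with the Bernoulli counts of Lemma 12. Let $e$ be the last coordinate vector, and add it with a Bernoulli count of mean $3\eta$. All entries are $0$ or $1$, and Condition 1 of Lemma 10 holds.

Put $y^\circ=y-Hh\omega\mathbf 1$ and $\chi_s(y)=\langle s',y^\circ\rangle\bmod2$. By (5), $\chi_s$ equals the count of $e$, which gives Condition 4. By Lemmas 12 and 13, up to negligible error, $y^\circ$ has mass function

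$$\begin{cases}2(1-3\eta)\,Q(y^\circ)&\text{if }\langle s',y^\circ\rangle\text{ is even},\\[2pt]6\eta\,Q(y^\circ-e)&\text{otherwise.}\end{cases}\tag{6}$$

The noise in (6) also shifts the last coordinate, and Sim must reproduce this shift without knowing the noise. Define $A_0,A_1:\mathbb Z\to\mathbb R$ by

$$\begin{aligned}(1-\eta)A_0(g)+\eta A_1(g)&=(1-3\eta)\,G_\alpha(g),\\ \eta A_0(g)+(1-\eta)A_1(g)&=3\eta\,G_\alpha(g-1).\end{aligned}\tag{7}$$

For $|g|\le\alpha/2$, the ratio $G_\alpha(g)/G_\alpha(g-1)$ lies in $[1/3,3]$, and solving (7) shows that $A_0(g),A_1(g)\ge0$. Set both to zero for other $g$, which is a negligible change. Up to negligible error, each of them splits its mass evenly between the parity classes, and their masses sum to one.

On input $(x,b)$, Sim proceeds as follows.

1. Draw uniform $x^*\in\mathbb F_2^t$ and $b^*\in\mathbb F_2$. Put $x'=(x+x^*,\ x^*,\ b^*,\ b+b^*+|x^*|)\in\mathbb F_2^D$.
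2. Draw $g_0\sim G_{t^2\omega}$. For $1\le c<D$, draw $g_c\sim G_\alpha$ conditioned on $g_c+g_0\equiv x'_c\pmod2$.
3. Draw $g_D=g$ with probability proportional to $A_0(g)$ if $g+g_0\equiv x'_D\pmod2$, and to $A_1(g)$ otherwise.
4. Let $y^\circ=(g_1,\dots,g_D)+g_0\mathbf 1$. Return $y^\circ+Hh\omega\mathbf 1$, or zero in the negligible event that an entry is negative.

The map $(x,b,x^*,b^*)\mapsto x'$ is a bijection, and $\langle s',x'\rangle=\langle s,x\rangle+b$. Let $p$ be the mass function of $x'$, extended periodically to $\mathbb Z^D$. On an LPN example, $p$ equals $2^{1-D}(1-\eta)$ where $\langle s',x'\rangle=0$, and $2^{1-D}\eta$ elsewhere.

The normalizing constants in Steps 2 and 3 are all $1/2$ up to negligible error. So, up to a factor negligibly different from one, $(g_0,\dots,g_D)$ has probability

$$G_{t^2\omega}(g_0)\prod_{1\le c<D}G_\alpha(g_c)\cdot2^D\big(p(y^\circ)A_0(g_D)+p(y^\circ+e)A_1(g_D)\big).$$

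Using (7) and summing over $g_0$ gives (6). Condition 2 therefore holds with negligible $\gamma$.

On a uniform example, $p=2^{-D}$. Up to negligible error, $g_D$ is then independent of the other variables and has law $(1-3\eta)G_\alpha(g)+3\eta G_\alpha(g-1)$. A unit translation changes this law by $O(\alpha^{-1/2})$, which gives Condition 3.

Lemma 10 now applies with $T=2^{t/4}$. Take $t=\lfloor N^{c_0}\rfloor$ for a small enough constant $c_0$. ■

## 5. Related Works

**Association Rules**

Association rules were introduced by Agrawal et al. (1993). The synthetic data generator of Agrawal and Srikant (1994) builds baskets from randomly chosen patterns and drops some of their items. The Poisson model is an idealization of that process. Rudin et al. (2012) bound the estimation error of rule-based predictors for arbitrary distributions. Our results address the complementary question of what is lost by using short rules.

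**Noisy-OR Networks**

Kearns et al. (1994) learn distributions generated by OR gates, which are noiseless recipes. Kearns and Mansour (1998) recover the structure of noisy-OR networks under restrictions that include bounded fan-in and few weight values. The idea of counting levels is theirs.

Halpern and Sontag (2013) assume that the graph is known, and Jernite et al. (2013) assume that it is quartet-learnable. Arora et al. (2017) give a polynomial-time algorithm for random-like weights. Like us, they take logarithms of the probabilities that items are absent. These works recover parameters in the Bernoulli model. Theorem 6 shows that, if LPN is hard, limiting the number of weight values cannot by itself replace their assumptions. We know of no earlier algorithm for noisy recipes that allows arbitrary overlaps and runs in time quasi-polynomial in the fan-in.

**Mixtures of Product Distributions**

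Feldman et al. (2008) learn mixtures of $k$ products in time $(n/\epsilon)^{O(k^3)}$. The closest work to Section 2.3 is that of Chen and Moitra (2019) on mixtures of subcubes, whose levels are $\{0,1/2,1\}$. They prove that moments of degree $O(\log k)$ identify the distribution, and they learn it in time $n^{O(\log k)}$ times a factor at least exponential in $k$. Corollary 3 has no such factor, although it returns a sampler where they return a mixture.

The elimination of components in Lemma 8 is a quantitative relative of their identifiability argument and of the partial identification method of Wigderson and Yehudayoff (2012). Sampling from the clipped marginals of a signed approximation appears in Bremner et al. (2017).

**Hidden Parities and Lattices**

The Parseval argument in Lemma 10 is the standard one for parities (Kearns, 1998). Matching moments with the even and odd halves of a binomial distribution is also standard. Hiding discrete structure inside a Gaussian is the theme of Diakonikolas et al. (2017) and Bruna et al. (2021). Agrawal et al. (2013) prove general results on integer combinations with discrete Gaussian coefficients, in the spirit of Lemma 13. The decomposition of the discrete Gaussian behind Lemma 12 is known; see Kemp (1997). What we add is the realization of these objects by independent recipes with few levels.

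## 6. Conclusion

When recipes are ordered a Poisson number of times, rules with $O(\ell\log k)$ items determine the basket distribution and suffice to learn it, however the recipes overlap. When each recipe is ordered at most once, even a single nonzero level per item can hide a useful predictor from all short rules known to subexponential precision.

Two questions remain open. One is to close the gap of $\log\ell$ in the exponent. The other is whether the guarantee of Theorem 1 extends to Bernoulli models in which every recipe has small probability.
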